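# Graph Embedding with Shifted Inner Product Similarity in Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted inner product similarity (SIPS) approximates every conditionally positive definite similarity as the dimension of its feature vectors tends to infinity. We ask on which graphs SIPS is already a universal approximator in a dimension that depends on neither the accuracy nor the number of nodes. We prove that this happens exactly for subgraphs of low-density intersection graphs, a class from computational geometry. On these graphs, SIPS of bounded dimension takes arbitrarily prescribed values on the links and arbitrarily negative values on all other pairs. For graphs of bounded clique number, the same condition characterizes bounded dot product dimension. As an application, dimension polynomial in $t$ suffices for every graph with no $K_t$ minor, which extends the known boundedness of the dot product dimension of planar graphs. In contrast, cubic expanders on $n$ nodes require dimension $\Omega(\log n)$.

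## 1 INTRODUCTION

Graph embedding (GE) assigns a feature vector to each node so that the similarity of two vectors predicts the weight of the link between the nodes. The usual choice is the inner product similarity (IPS). Okuno, Kim and Shimodaira (2019) added one bias term per node, and proved that the resulting *shifted IPS (SIPS)* approximates all conditionally positive definite (CPD) similarities. These include the negative distance used in Poincaré embedding (Nickel and Kiela, 2017).

Their theorem lets the dimension $K$ grow as the error decreases. Their experiments, on the other hand, use $K\le20$ for sparse graphs with thousands of nodes. This raises a question: *on which graphs can SIPS fit all link weights arbitrarily well while $K$ stays fixed?*

For indefinite models, sparsity is enough. Chanpuriya et al. (2020, 2023) represent graphs of bounded degree or arboricity exactly in bounded dimension, using two vectors per node or a difference of inner products. SIPS does not have this freedom because it is CPD. For IPS with a truncated linear link, Seshadhri et al. (2020) prove strong lower bounds.

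The closest results concern unweighted graphs and the *dot product dimension*. This dimension is bounded for trees, interval graphs, and chordal graphs of bounded clique number (Fiduccia et al., 1998). It is at most four for planar graphs (Kang et al., 2011), by the sphere representations of Kotlov, Lovász and Vempala (1997). For maximum degree $\Delta$, dimension $O(\Delta^2\log n)$ suffices (Frankl and Maehara, 1988). The hyperbolic counterpart was recently studied by Bläsius et al. (2026). To our knowledge, neither a characterization of the sparse families of bounded dimension nor a bound for general excluded minors was available.

This paper makes three contributions.

1. We prove that SIPS is universal in bounded dimension on every family of graphs with *low-density layouts*.
2. We prove the converse. For bounded clique number, even reconstructing the unweighted graphs in bounded dimension forces such layouts.
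3. We evaluate the dimension for particular families. It is polynomial in $t$ for $K_t$-minor-free graphs, and at least logarithmic in $n$ for expanders.

## 2 BACKGROUND

Let $G$ be a finite simple graph with nodes $1,\dots,n$ and link set $E$. A *non-link* is a pair of distinct nodes that is not in $E$. A *weighting* of $G$ consists of numbers $w_{ij}=w_{ji}\ge0$ that vanish on non-links.

In the Poisson model of GE, the expected weight is $\exp(h_{ij})$ for a similarity $h_{ij}$. With 1-hot data vectors, SIPS is
$$h_{ij}=\langle y_i,y_j\rangle+u_i+u_j,\qquad y_i\in\mathbb R^K,\quad u_i\in\mathbb R,\quad K\ge1. \tag{1}$$
Our results also apply to any distinct data vectors, since a large enough ReLU network interpolates the parameters $(y_i,u_i)$.

**Definition 2.1.** A model is *universal on $G$* if, for every weighting of $G$ and every $\varepsilon>0$, some choice of parameters satisfies $|w_{ij}-\exp(h_{ij})|<\varepsilon$ for all $i\ne j$. The least $K$ for which (1) is universal on $G$ is denoted by $K_{\rm SIPS}(G)$.

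**Definition 2.2.** A similarity *separates* $G$ if it is above some threshold on all links and below it on all non-links. The least $K$ for which (1) can separate $G$ is denoted by $K_{\rm sep}(G)$.

Separation means reconstruction with ROC-AUC equal to one. For SIPS, the threshold can be taken to be zero. The weighting equal to 2 on every link shows that $K_{\rm sep}\le K_{\rm SIPS}$.

The dot product dimension $\mathrm{dp}(G)$ is the least dimension of vectors $v_i$ such that, for $i\neq j$, $\langle v_i,v_j\rangle\ge1$ holds exactly on links. Given (1) and $a>\max_i|u_i|$, the vectors
$$v_i=\frac{(\sqrt{2a}\,y_i,\ a+u_i)}{a-u_i}\quad\text{satisfy}\quad\langle v_i,v_j\rangle-1=\frac{2a\,h_{ij}}{(a-u_i)(a-u_j)}. \tag{2}$$
Hence $K_{\rm sep}\le\mathrm{dp}\le K_{\rm sep}+1$.

Below, $\|\cdot\|$ is the Euclidean norm, $B(z,r)$ is a closed ball, and $C$ is an absolute constant that may change from line to line. A set is *$r$-separated* if its points have mutual distances at least $r$.

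## 3 OTHER SIMILARITY MODELS

We first record how three competing models behave. IPS and Poincaré embedding already need unbounded dimension on the planar graphs $K_{2,m}$.

**Proposition 3.1.** If IPS in $\mathbb R^K$ is universal on $K_{2,m}$, then $K\ge m-1$. If the negative Poincaré distance in dimension $K$ separates $K_{2,m}$, then $K\ge\log_3m$.

The inner product difference similarity (IPDS), $h_{ij}=\langle y_i,y_j\rangle-\langle y_i',y_j'\rangle$, needs only sparsity. The next statement follows from the polynomial construction of Alon, Frankl and Rödl (1985), as used for GE by Chanpuriya et al. (2020).

**Proposition 3.2.** Suppose that the nodes can be ordered so that each has at most $k$ earlier neighbors. Then IPDS with $y_i,y_i'\in\mathbb R^{2k+1}$ is universal on $G$.

Both propositions are proved in Supplement A. The next section locates SIPS between these extremes.

## 4 SIPS IN BOUNDED DIMENSION

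Section 4.1 defines layouts and gives examples. Section 4.2 states the approximation theorem and its converse.

### 4.1 Low-Density Layouts

**Definition 4.1.** Let $\rho\ge2$ and $q\ge1$. A *$(\rho,q)$-layout* of $G$ consists of a metric space $(Z,d)$, nonempty sets $X_i\subset Z$, and positive *scales* $s_i\ge\operatorname{diam}X_i$. They must satisfy the following conditions for all $z\in Z$, $r>0$ and $\lambda\ge1$.

- **(L-1)** $X_i\cap X_j\ne\emptyset$ for every link $ij$.
- **(L-2)** Every $r$-separated subset of $B(z,\lambda r)$ has at most $\rho\lambda^q$ points.
- **(L-3)** At most $\rho\lambda^q$ nodes $i$ satisfy both $s_i\ge r$ and $X_i\cap B(z,\lambda r)\ne\emptyset$.

Thus a ball meets few sets that are larger than itself. The sets need not be convex or connected, and the degrees of $G$ may be arbitrarily large. A layout of $G$ gives a layout of every subgraph.

In $\mathbb R^q$, (L-2) holds with $\rho=3^q$. There, (L-3) with $s_i=\operatorname{diam}X_i$ is, up to constants, the *low density* condition of van der Stappen et al. (1998). Its intersection graphs were studied by Har-Peled and Quanrud (2017).

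**Example 4.1 (Nearest neighbor graphs).** Take distinct data vectors in $\mathbb R^p$, and link each to its $k$ nearest neighbors. Let $X_i$ be the ball about the $i$-th vector that reaches its $k$-th nearest neighbor. No point is interior to more than $3^pk$ of these balls (Miller et al., 1997). A ball of diameter at least $r$ that meets $B(z,\lambda r)$ contains a ball of diameter $r$ inside $B(z,2\lambda r)$. Comparing volumes gives a $(12^pk,p)$-layout.

### 4.2 Approximation Theorems

**Theorem 4.1 (Approximation theorem in bounded dimension).** For every $q\ge1$ there is a constant $c(q)$ with the following property. If $G$ has a $(\rho,q)$-layout, then there is $K\le\rho^{c(q)}$ such that, for arbitrary real numbers $a_{ij}$ $(ij\in E)$ and arbitrary $S>0$, some SIPS of dimension $K$ satisfies
$$h_{ij}=a_{ij}\ \text{ on all links},\qquad h_{ij}\le-S\ \text{ on all non-links}.$$
In particular, $K_{\rm SIPS}(G)\le\rho^{c(q)}$.

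Supplement B contains the proof. Following Kotlov, Lovász and Vempala (1997), we regard nodes as spheres. For centers $o_i$ and radii $R_i$, the function
$$R_i^2+R_j^2-\|o_i-o_j\|^2 \tag{3}$$
is a SIPS with $y_i=\sqrt2\,o_i$ and $u_i=R_i^2-\|o_i\|^2$.

The main step strengthens the embedding theorem of Assouad (1983). We embed $Z$ in bounded dimension so that *each $X_i$ lies exactly on its own sphere*, while the rest of $Z$ stays outside that sphere by a controlled amount. After normalization, (3) is then bounded on links. It is also very negative between a node and all but boundedly many nodes of larger scale. Boundedly many further coordinates correct these remaining pairs exactly.

**Theorem 4.2 (Converse).**

1. If $K_{\rm sep}(G)\le K$ and $G$ has clique number $\omega$, then $G$ has a $(1300^K\omega,K)$-layout. Its sets are balls in $\mathbb R^K$ with distinct centers, and its scales are their diameters.
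2. If $K_{\rm SIPS}(G)\le K$, then $G$ has no $K_{K+3,K+3}$ subgraph. Hence $\omega\le2K+5$, and the layout in part 1 is a $(10^{4K},K)$-layout.

Supplement C contains the proof. Together, the two theorems answer our question.

**Theorem 4.3 (Characterization).** For any family $\mathcal G$ of graphs, the following are equivalent.

- (a) $K_{\rm SIPS}$ is bounded on $\mathcal G$.
- (b) The clique number and the dot product dimension are bounded on $\mathcal G$.
- (c) For some $\rho$ and $q$, every graph in $\mathcal G$ has a $(\rho,q)$-layout by balls in $\mathbb R^q$.
- (d) For some $\rho$ and $q$, every graph in $\mathcal G$ has a $(\rho,q)$-layout.

Indeed, Theorem 4.2 and (2) give (a)⇒(b)⇒(c). The implication (c)⇒(d) is trivial, and (d)⇒(a) is Theorem 4.1.

Condition (b) concerns a single sign pattern, whereas (a) concerns all weightings of all subgraphs. For bounded clique number, the first therefore implies the second, at the cost of a larger constant dimension.

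The same characterization holds for constantly-shifted IPS, $\langle y_i,y_j\rangle-\gamma$. Appending the coordinate $\sqrt\gamma+u_i/\sqrt\gamma$ reproduces (1) up to the error $u_iu_j/\gamma$, which vanishes as $\gamma\to\infty$.

## 5 DIMENSION BOUNDS FOR GRAPH FAMILIES

### 5.1 Graphs with an Excluded Minor

**Theorem 5.1.** Let $t\ge2$. Every graph $G$ with no $K_t$ minor satisfies
$$K_{\rm SIPS}(G)\le t^C\qquad\text{and}\qquad\mathrm{dp}(G)\le t^C.$$
For $t\ge5$, some such graph has $K_{\rm SIPS}(G)\ge t-4$.

The proof, in Supplement D, constructs a $(t^C,2)$-layout from circle packings and the graph minor structure theorem. The exponent $q=2$ does not depend on $t$, so Theorem 4.1 gives a polynomial bound.

Because Theorem 4.1 gives exact equalities, it also applies to the Colin de Verdière number $\mu$. Kotlov, Lovász and Vempala (1997) conjectured that $n-\mu(\overline G)\le\mu(G)+2$, where $\overline G$ is the complement of $G$. We obtain a polynomial inequality of this form, proved in Supplement D.4.

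**Corollary 5.1.** Every graph on $n$ nodes satisfies $n-\mu(\overline G)\le(\mu(G)+2)^C$.

### 5.2 Limitation of SIPS

**Proposition 5.1.** Let $G$ be a regular graph on $n\ge3$ nodes whose normalized Laplacian has second smallest eigenvalue $\sigma>0$. Then $n\le(C/\sigma)^{K_{\rm SIPS}(G)+1}$.

The proof, in Supplement C.3, follows the geometric method of Spielman and Teng (2007). Thus SIPS needs dimension $\Omega(\log n)$ on cubic expanders, while IPDS needs only $7+7$ coordinates by Proposition 3.2.

Expansion is not the only obstruction.

**Example 5.1 (Product of a star and a path).** Take $m$ hubs and $m^m$ disjoint paths with $m$ nodes each. Link the $a$-th node of every path to the $a$-th hub. The result is a subgraph of the Cartesian product of a star and a path.

Suppose that it has a $(\rho,q)$-layout. Let hub $a$ have the smallest scale $s$ among the hubs, and let $z$ be a point of its set.

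- If all nodes of some path have scale below $s/m$, then every hub meets $B(z,2s)$. Hence $m\le\rho2^q$.
- Otherwise, take in each path a node of scale at least $s/m$ that is closest to position $a$. Its set meets $B(z,2s)$. Hence $m^m\le\rho(2m)^q$.

Both inequalities fail for large $m$, so $K_{\rm SIPS}$ is unbounded on this family.

## 6 CONCLUSION

SIPS is universal in bounded dimension exactly on the families of graphs that have low-density layouts. These include nearest neighbor graphs of data in a fixed dimension and all families with an excluded minor.

The results concern existence. We do not control the size of the parameters or analyze training, and our exponents are far too large to suggest a practical $K$. The true growth of the dimension for $K_t$-minor-free graphs, between linear and polynomial in $t$, is left open.

---

# Supplementary Material

## A Proofs for Section 3

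### A.1 Proof of Proposition 3.1

Universality of IPS gives $m$ vectors with pairwise negative inner products. At most $K+1$ such vectors exist in $\mathbb R^K$.

For the Poincaré distance, suppose that links have length at most $R$ and non-links have length greater than $R$. Let $a,b$ be the two hubs and $o$ their midpoint. Every other node $x$ satisfies
$$2\cosh\tfrac{d(a,b)}2\,\cosh d(x,o)=\cosh d(x,a)+\cosh d(x,b)\le2\cosh R.$$
Hence $d(x,o)\le T$, where $\cosh T=\cosh R/\cosh(R/2)$. We have $T\le R$ and
$$\sinh^2T=\frac{(2\cosh R+1)(\cosh R-1)}{\cosh R+1}\le2(\cosh R-1).$$

Consider two geodesic segments of length $T$ that leave $o$ at an angle of at most $60^\circ$. By the law of cosines, the distance $d$ between their far ends satisfies $\cosh d\le1+\frac12\sinh^2T\le\cosh R$. By convexity of the distance, any two points of these segments are within $R$ of each other.

The $m$ directions from $o$ are therefore unit vectors at mutual distances greater than one. Thus $m\le3^K$. ∎

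### A.2 Proof of Proposition 3.2

Put $h_{ij}=P_j(i)+P_i(j)$, and choose the polynomials in order as
$$P_j(x)=I_j(x)-S_j\prod_{i<j,\ ij\in E}(x-i)^2.$$
An interpolating polynomial $I_j$ of degree at most $k$ gives any prescribed values of $h_{ij}$ at the earlier neighbors. A large $S_j$ makes $h_{ij}$ arbitrarily negative for all other $i<j$.

Let $a_j\in\mathbb R^{2k+1}$ be the coefficient vector of $P_j$, and let $b_j=(1,j,\dots,j^{2k})$. Take $y_j=(a_j+b_j)/\sqrt2$ and $y'_j=(a_j-b_j)/\sqrt2$. ∎

## B Proof of Theorem 4.1

We may assume that $Z$ is finite, by keeping one point $p_i\in X_i$ for each node and one point of $X_i\cap X_j$ for each link. Fix $z_0\in Z$. Order the nodes so that $s_1\ge\dots\ge s_n$, and write
$$r_i=\sqrt{s_i},\qquad\delta_i(y)=d(y,X_i),\qquad N_\lambda(j)=\{i<j:\delta_i(p_j)\le\lambda s_j\}.$$
Applying (L-3) to $B(p_j,\lambda s_j)$, where $j$ itself is also counted, gives
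$$|N_\lambda(j)|\le\rho\lambda^q-1\qquad(\lambda\ge1). \tag{4}$$
Every earlier neighbor of $j$ belongs to $N_1(j)$.

We call a quantity *polynomial* if it is at most $\rho^c$ for some $c$ depending only on $q$.

### B.1 Assouad embedding

The first lemma is due to Assouad (1983). We include the proof to exhibit the dependence on $\rho$.

**Lemma B.1.** There are polynomial $D,A\ge1$ and a map $\psi:Z\to\mathbb R^D$ such that
$$d(x,y)\le\|\psi(x)-\psi(y)\|^2\le A\,d(x,y).$$

*Proof.* For each $k\in\mathbb Z$, take a maximal $2^k$-separated set. By (L-2), greedy coloring splits it into $m_0=\lfloor16^q\rho\rfloor$ classes $Y_{k,c}$, each with mutual distances greater than $16\cdot2^k$. Let $\psi_k:Z\to\mathbb R^{m_0}$ have coordinates
$$2^{-k/2}\max\{0,\ 2^{k+1}-d(x,Y_{k,c})\}.$$

Suppose that $4\cdot2^k\le d(x,y)<8\cdot2^k$. Some class has a point within $2^k$ of $x$, and all points of that class are at least $2^{k+1}$ from $y$. Thus $\|\psi_k(x)-\psi_k(y)\|\ge2^{k/2}$. The Lipschitz constants and ranges of the coordinates also give
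$$\|\psi_{k+a}(x)-\psi_{k+a}(y)\|\le8\sqrt{m_0}\,2^{k/2}2^{-|a|/2}\qquad(a\in\mathbb Z).$$

Let $\ell$ be the least integer with $2^{\ell/2}\ge33\sqrt{m_0}$. Sum $\psi_k-\psi_k(z_0)$ over each residue class of $k$ modulo $\ell$, and concatenate the $\ell$ sums. In the block containing $k$, the other terms contribute at most $2^{k/2}/2$ to the difference between $x$ and $y$. The images of $x$ and $y$ are therefore at a distance between $2^{k/2}/2$ and $48\sqrt{m_0}\,2^{k/2}$. Multiplying the map by $\sqrt{32}$ proves the lemma. ∎

### B.2 Placing every set on a sphere

**Lemma B.2.** There are polynomial $D',L\ge1$, a map $\Phi:Z\to\mathbb R^{D'}$ and points $o_i\in\mathbb R^{D'}$ with the following properties.

1. $\|\Phi(x)-\Phi(y)\|^2\le2A\,d(x,y)$ for all $x,y\in Z$.
2. The function $\pi_i(y)=\|\Phi(y)-o_i\|^2-(Lr_i/2)^2$ vanishes on $X_i$, and
$$\pi_i(y)\ge\tfrac14\Big(\delta_i(y)+r_i\sqrt{\delta_i(y)}\Big)\qquad(y\in Z).$$

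*Proof.* Write $\kappa=\sqrt d$, which is also a metric. Put
$$M=4A+1,\qquad R=2M+4,\qquad\Lambda=32M^2R^2.$$
By (4), greedy coloring gives nonempty color classes numbered $1,\dots,m$, with $m\le\rho\Lambda^q$, such that
$$\delta_i(p_j)>\Lambda s_j\quad\text{whenever } i<j \text{ and } c(i)=c(j). \tag{5}$$
Set $L=M\sqrt m$.

Let $\mathcal F$ be the set of maps $\phi:Z\to\mathbb R^m$ with $\phi(z_0)=0$ whose coordinates are $M$-Lipschitz for $\kappa$. This set is nonempty, compact and convex. For $\phi\in\mathcal F$, define
$$\Phi=(\psi,\ \phi/L),\qquad f_i(y)=-\|\Phi(y)-\Phi(p_i)\|^2/r_i.$$
Then $d(x,y)\le\|\Phi(x)-\Phi(y)\|^2\le2A\,d(x,y)$. We construct a continuous map $\mathcal F\to\mathcal F$ whose fixed points give property 2.

**Step 1: one set.** For $x\in X_i$ and $y\in Z$,
$$\begin{aligned}r_i\big(f_i(x)-f_i(y)\big)&=\|\Phi(y)-\Phi(x)\|^2+2\langle\Phi(y)-\Phi(x),\Phi(x)-\Phi(p_i)\rangle\\&\ge d(x,y)-4Ar_i\,\kappa(x,y).\end{aligned}$$
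Consider the extension of McShane (1934),
$$E_i(y)=\min_{x\in X_i}\{f_i(x)+M\kappa(x,y)\}.$$
The preceding inequality gives
$$E_i=f_i\ \text{ on }X_i,\qquad r_i(E_i-f_i)\ge\delta_i+r_i\sqrt{\delta_i}\ \text{ on }Z. \tag{6}$$
Since $f_i\ge-2Ar_i$ and $\kappa(\cdot,p_i)\le r_i$ on $X_i$, we also have
$$E_i(y)\ge M\kappa(y,p_i)-2Mr_i. \tag{7}$$

**Step 2: one color.** Process the nodes of one color in increasing order. For the first node, put $a_i=0$ and $H_i=E_i$. For a later node $i$, let $H_i^-$ be the function constructed so far, and put
$$a_i=H_i^-(p_i)-M^2r_i,\qquad H_i=\min\{H_i^-,\ a_i+E_i\}.$$
Let $H$ be the final function. Each $H_i$ is a minimum of functions $b+M\kappa(x,\cdot)$, where $x$ belongs to the set of a node already processed. In particular, all these functions are $M$-Lipschitz for $\kappa$.

Writing $t=\kappa(y,p_i)\ge\sqrt{\delta_i(y)}$, we obtain
$$r_i\big(H_i^-(y)-a_i-f_i(y)\big)\ge M^2r_i^2-Mr_it+t^2\ge\tfrac12(t^2+r_it).$$
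The last inequality holds because $(M+\frac12)^2\le2M^2$. Together with (6), this yields
$$H_i=a_i+f_i\ \text{ on }X_i,\qquad r_i(H_i-a_i-f_i)\ge\tfrac12\big(\delta_i+r_i\sqrt{\delta_i}\big). \tag{8}$$

**Step 3: each update is small and local.** Let $j$ be a node of this color other than the first. Choose a function $b+M\kappa(x,\cdot)$ that attains the minimum defining $H_j^-$ at $p_j$. Put $\alpha=\kappa(x,p_j)$ and $\beta=\kappa(p_j,y)$. By (5), $\alpha\ge Rr_j$. The triangle inequality for $d$ gives
$$\alpha+\beta\ge\sqrt{\alpha^2+\beta^2}+\tfrac12\min(\alpha,\beta)\ge\kappa(x,y)+\tfrac12\min(\alpha,\beta).$$
Using (7) and $M^2+2M=MR/2$, we get
$$\begin{aligned}a_j+E_j(y)&\ge b+M(\alpha+\beta)-\tfrac12MRr_j\\&\ge H_j^-(y)+\tfrac M2\big(\min(\alpha,\beta)-Rr_j\big).\end{aligned}$$
So the update at $j$ lowers the function by at most $MRr_j/2$. It has no effect at $y$ unless $d(y,p_j)\le R^2s_j$.

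**Step 4: later updates preserve (8) up to a constant.** Fix $i$ and $y$. Let $j_1<j_2<\cdots$ be the later nodes $j$ of the same color with $d(y,p_j)\le R^2s_j$. If there are none, then $H(y)=H_i(y)$. Otherwise, (5) gives
$$\delta_i(y)\ge(\Lambda-R^2)s_{j_1}\ge\tfrac12\Lambda s_{j_1},\qquad\Lambda s_{j_{k+1}}<d(p_{j_{k+1}},p_{j_k})\le2R^2s_{j_k}.$$
Hence $r_{j_1}\le\sqrt{\delta_i(y)}/(4MR)$ and $r_{j_{k+1}}\le r_{j_k}/2$. By Step 3,
$$0\le H_i(y)-H(y)\le MRr_{j_1}\le\tfrac14\sqrt{\delta_i(y)}.$$
Combining this with (8), we have
$$H=a_i+f_i\ \text{ on }X_i,\qquad r_i(H-a_i-f_i)\ge\tfrac14\big(\delta_i+r_i\sqrt{\delta_i}\big). \tag{9}$$
In particular, $a_i=H(p_i)$.

**Step 5: fixed point.** Let $H^{(c)}$ be the final function for color $c$. The map
$$\phi\mapsto\big(H^{(c)}-H^{(c)}(z_0)\big)_{c=1}^m$$
sends $\mathcal F$ into itself. It is continuous, since it is built from finitely many polynomial operations and minima. By Brouwer's theorem, it has a fixed point $\phi$.

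For this $\phi$, put $o_i=\Phi(p_i)-\frac12Lr_i\,(0,e_{c(i)})$, where $e_c$ is a standard basis vector. Then
$$\begin{aligned}\pi_i(y)&=\|\Phi(y)-\Phi(p_i)\|^2+r_i\big(\phi_{c(i)}(y)-\phi_{c(i)}(p_i)\big)\\&=r_i\big(H^{(c(i))}(y)-a_i-f_i(y)\big).\end{aligned}$$
Now (9) gives property 2. Both $D'=D+m$ and $L$ are polynomial. ∎

### B.3 Estimates for the sphere similarity

Let $R_i=Lr_i/2$ and $C_0=3AL^2$. For $i<j$, define
$$b_{ij}=\frac{R_i^2+R_j^2-\|o_i-o_j\|^2}{r_ir_j},\qquad\tau_{ij}=\frac{\sqrt{\delta_i(p_j)}}{r_j}.$$

**Lemma B.3.** We have $|b_{ij}|\le C_0$ on links, and $b_{ij}\le C_0-\tau_{ij}/4$ for all $i<j$.

*Proof.* For a link, take $x\in X_i\cap X_j$. Both spheres pass through $\Phi(x)$, so
$$r_ir_j|b_{ij}|=2|\langle o_i-\Phi(x),o_j-\Phi(x)\rangle|\le2R_iR_j\le C_0r_ir_j.$$

For a general pair, write $\tau=\tau_{ij}$. A point of $X_i$ nearest to $p_j$ shows that $\|\Phi(p_j)-o_i\|\le R_i+\sqrt{2A}\,\tau r_j$. Since $\|o_j-\Phi(p_j)\|=R_j$,
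$$\begin{aligned}-r_ir_jb_{ij}&=\pi_i(p_j)+2\langle o_j-\Phi(p_j),\Phi(p_j)-o_i\rangle\\&\ge\Big(\frac\tau4-\frac{L^2}2\Big)r_ir_j+\Big(\frac{\tau^2}4-L\sqrt{2A}\,\tau\Big)r_j^2.\end{aligned}$$
The last term is at least $-2AL^2r_j^2\ge-2AL^2r_ir_j$, which proves the claim. ∎

### B.4 Exact interpolation

**Lemma B.4.** There is a polynomial $m'$ with the following property. For any $t_{ij}\in[-1,1]$ $(ij\in E)$, there are $\zeta_i\in\mathbb R^{m'}$ such that
$$b_{ij}+\langle\zeta_i,\zeta_j\rangle=t_{ij}\ \text{ on links},\qquad b_{ij}+\langle\zeta_i,\zeta_j\rangle\le-1\ \text{ on non-links}.$$
Moreover, the vectors $\zeta_i$ of the earlier neighbors of any node are linearly independent.

*Proof.* Define, in this order,
$$\lambda_1=16(C_0+2)^2,\quad k=\rho\lambda_1^q,\quad\beta=\sqrt k\,(C_0+2),\quad\lambda_2=16(C_0+\beta^2+2)^2.$$
Put $P(j)=N_{\lambda_1}(j)$ and $Q(j)=N_{\lambda_2}(j)$, so that $P(j)\subset Q(j)$. For $i<j$, Lemma B.3 gives
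$$i\notin P(j)\ \Rightarrow\ b_{ij}<-2,\qquad i\notin Q(j)\ \Rightarrow\ b_{ij}<-\beta^2-2. \tag{10}$$

We use a new greedy coloring, of the kind used for generalized coloring numbers (Kierstead and Yang, 2003). Let $c(j)$ differ from the colors of all nodes in
$$N_{3\lambda_2}(j)\ \cup\bigcup_{i\in Q(j)}Q(i).$$
By (4), a polynomial number $m'$ of colors suffices. If $l<i$ both belong to $Q(j)$, then $\delta_l(p_i)\le s_i+2\lambda_2s_j\le3\lambda_2s_i$. Hence the nodes of $Q(j)\cup\{j\}$ have distinct colors.

For variables $\theta_{ij}\in[-C_0-2,\ C_0+2]$, indexed by $i\in P(j)$, put
$$\xi_j=\sum_{i\in P(j)}\theta_{ij}e_{c(i)},\qquad\zeta_j=\beta e_{c(j)}+\beta^{-1}\xi_j.$$
Then $\|\xi_j\|\le\beta$ and $\|\zeta_j\|^2\le\beta^2+1$. For $i\in Q(j)$, the coloring gives
$$\langle\zeta_i,\zeta_j\rangle=\theta_{ij}+\beta^{-2}\langle\xi_i,\xi_j\rangle, \tag{11}$$
where $\theta_{ij}$ is read as zero if $i\notin P(j)$. The last term lies in $[-1,1]$.

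For $i\in P(j)$, set $g_{ij}=t_{ij}-b_{ij}$ on links and $g_{ij}=-C_0-1$ on non-links. Then $|g_{ij}|\le C_0+1$. The continuous map
$$\theta_{ij}\mapsto g_{ij}-\beta^{-2}\langle\xi_i,\xi_j\rangle$$
therefore sends the cube of variables into itself. At a fixed point, (11) gives $\langle\zeta_i,\zeta_j\rangle=g_{ij}$ for all $i\in P(j)$.

There are three cases for a pair $i<j$.

- If $i\in P(j)$, which includes every link, the assertion follows from the choice of $g_{ij}$ and from $b_{ij}\le C_0$.
- If $i\in Q(j)\setminus P(j)$, it follows from (10) and (11).
- If $i\notin Q(j)$, it follows from (10) and $\langle\zeta_i,\zeta_j\rangle\le\beta^2+1$.

Finally, consider the matrix $(\langle\zeta_i,e_{c(l)}\rangle)_{i,l\in P(j)}$. Its diagonal entries equal $\beta$. In each row, the absolute values of the other entries sum to at most $k(C_0+2)/\beta<\beta$. The matrix is thus invertible, which proves linear independence. ∎

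To finish the proof of Theorem 4.1, let $a_{ij}$ and $S$ be given. Choose $T$ so large that $Tr_ir_j\ge S$ for all pairs and $Tr_ir_j\ge|a_{ij}|$ on links. Apply Lemma B.4 with $t_{ij}=a_{ij}/(Tr_ir_j)$, and put
$$y_i=\sqrt T\,(\sqrt2\,o_i,\ r_i\zeta_i),\qquad u_i=T(R_i^2-\|o_i\|^2). \tag{12}$$
Then $h_{ij}=Tr_ir_j(b_{ij}+\langle\zeta_i,\zeta_j\rangle)$ has the required values. The dimension $K=D'+m'$ is polynomial. Universality follows by taking $a_{ij}=\log(w_{ij}+\varepsilon/2)$ and $e^{-S}<\varepsilon$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4.2, part 1

Write a separating SIPS as $h_{ij}=\alpha_i+\alpha_j-\|o_i-o_j\|^2$, where $o_i=y_i/\sqrt2$ and $\alpha_i=u_i+\|o_i\|^2$. After a small perturbation, the centers are distinct. Choose $\eta>0$ no larger than any distance between them.

Put $R_i=\sqrt{\alpha_i}$ if $\alpha_i>0$, and $R_i=\eta/2$ otherwise. Let $X_i=B(o_i,R_i)$ and $s_i=2R_i$. On links, $\|o_i-o_j\|^2<R_i^2+R_j^2$, so (L-1) holds. Condition (L-2) holds in $\mathbb R^K$.

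For (L-3), the balls with $\alpha_i\le0$ have disjoint interiors. As in Example 4.1, they contribute at most $(4\lambda)^K$.

To count the other balls, cover $B(z,\lambda r)$ by at most $(201\lambda)^K$ balls of radius $r/100$. Fix one covering ball and move its center to the origin. Consider the nodes with $\alpha_i>0$ and $R_i\ge r/2$ whose sets meet it. Any two of them satisfy
$$\|o_i\|^2\le(R_i+r/100)^2\le R_i^2+R_iR_j/20.$$
Those with $\|o_i\|\le R_i/2$ form a clique, since $(R_i+R_j)^2/4<R_i^2+R_j^2$.

Divide the rest into at most $5^K$ groups, within which the directions of the centers differ by at most $60^\circ$. Within a group, $2\langle o_i,o_j\rangle\ge R_iR_j/4$. Therefore
$$\|o_i-o_j\|^2\le R_i^2+R_j^2+R_iR_j\big(\tfrac1{10}-\tfrac14\big)<R_i^2+R_j^2,$$
so each group is also a clique. The total count is at most
$$\big(4^K+201^K(5^K+1)\omega\big)\lambda^K\le1300^K\omega\lambda^K.\qquad∎$$

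### C.2 Proof of Theorem 4.2, part 2

Suppose that $G$ contains a complete bipartite subgraph with parts $I,J$ of size $K+3$. By universality, some SIPS is positive between $I$ and $J$, and negative on distinct pairs within either part. Define $h_{ii}$ by (1) as well, and let $H(c,c')=\sum_{i,j}c_ic'_jh_{ij}$.

Apply Radon's theorem to the points $(y_i,u_i)\in\mathbb R^{K+1}$, $i\in I$. It gives probability vectors $c,c'$ on $I$ with disjoint supports and equal barycenters. On probability vectors, $H$ depends only on the barycenters. Hence $H(c,c)=H(c,c')<0$.

Likewise, some probability vector $e$ on $J$ has $H(e,e)<0$. Since $H(c,e)>0$, we obtain the contradiction
$$0>H(c-e,c-e)=\Big\|\sum_i(c_i-e_i)y_i\Big\|^2.$$
Thus $\omega\le2K+5\le7^K$, and part 1 gives the stated layout. ∎

### C.3 Proof of Proposition 5.1

Let $K=K_{\rm SIPS}(G)$, and take the layout of Theorem 4.2, with $\rho=10^{4K}$. Translate and rescale so that $B(0,1)$ is a smallest ball containing at least $n/2$ centers. Let $F$ be inverse stereographic projection onto the unit sphere, so that
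$$\|F(x)-F(y)\|^2=\frac{4\|x-y\|^2}{(1+\|x\|^2)(1+\|y\|^2)}.$$
This is at least $2/13$ when $\|x\|\le1$ and $\|x-y\|\ge1/2$. At least a quarter of the ordered pairs of centers satisfy these conditions. The mean of $\|F(o_i)-F(o_j)\|^2$ over all ordered pairs is thus at least $1/26$. By the variational characterization of $\sigma$, its mean over links is at least $\sigma/26$.

Let $0<\varepsilon<1$. If $s_i<\varepsilon$, or if $X_i$ misses $B(0,1/\varepsilon)$, then $\operatorname{diam}F(X_i)\le4\varepsilon$. By (L-3), there are at most $\rho\varepsilon^{-2K}$ other nodes. By regularity, they are incident to a fraction at most $2\rho\varepsilon^{-2K}/n$ of the links. Hence
$$\sigma/26\le64\varepsilon^2+8\rho\varepsilon^{-2K}/n.$$
Taking $\varepsilon^2=\sigma/3328$ proves the proposition. ∎

## D Graphs with an Excluded Minor

Circle packings were used for graphs of bounded genus by Kelner (2006). Geometric representations of minor-closed classes by boxes, including a treatment of clique-sums, were given by Dvořák et al. (2022). We follow a similar route to obtain layouts.

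### D.1 Results used

A graph is *$k$-near-embeddable* if deleting at most $k$ *apex* nodes leaves a union $G_0\cup G_1\cup\dots\cup G_b$, with $b\le k$, of the following form.

- $G_0$ is drawn without crossings in a closed surface of Euler genus at most $k$.
- The *vortices* $G_1,\dots,G_b$ are pairwise disjoint. Each is assigned a disc in the surface. The interiors of these discs are disjoint from each other and from the drawing.
- Each vortex shares with $G_0$ nodes $v_1,\dots,v_m$, which lie in this order on the boundary of its disc. The vortex has a path decomposition $B_1,\dots,B_m$ with $v_l\in B_l$ and $|B_l|\le k$.

A *torso* of a tree decomposition is the graph induced by a bag, with each intersection with an adjacent bag made into a clique.

**Theorem D.1 (Robertson and Seymour, 2003; Gorsky et al., 2025).** Every graph with no $K_t$ minor has a tree decomposition whose torsos are subgraphs of $t^C$-near-embeddable graphs.

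**Theorem D.2 (Koebe–Andreev–Thurston; see Beardon and Stephenson, 1990).** Consider a simplicial triangulation of a closed surface with negative Euler characteristic. The surface has a hyperbolic metric and a family of round discs, one for each node, with embedded and disjoint interiors. The discs of adjacent nodes are tangent, in the cyclic orders given by the triangulation. The metric and packing are unique up to isometry.

The non-orientable case follows by applying uniqueness to the orientable double cover.

**Theorem D.3 (Collar theorem; Buser, 1992, Section 4.1).** A closed orientable hyperbolic surface of genus $\gamma$ has at most $3\gamma-3$ collars, outside which its injectivity radius is at least $\operatorname{arcsinh}1$. Each collar is a cylinder $[-w,w]\times\mathbb R/\mathbb Z$ with metric $dx^2+\ell^2\cosh^2x\,d\theta^2$. Here $\ell\le2\operatorname{arcsinh}1$ and $\sinh w\,\sinh(\ell/2)=1$.

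In particular, the circles of a collar have length at most $\ell\coth(\ell/2)<3$.

### D.2 Near-embeddable graphs

**Lemma D.1.** For $k\ge1$, every $k$-near-embeddable graph has a $(Ck^5,2)$-layout.

*Proof.* In each vortex disc, add a central node adjacent to $v_1,\dots,v_m$. Add two handles away from the drawing. Then add nodes and links to obtain a simplicial triangulation, and apply Theorem D.2. Let $Z$ be the resulting hyperbolic surface. Its area is $2\pi g$, where $g=|\chi(Z)|\le k+2$.

**The space.** We claim that, for $R\ge r$, every ball of radius $R$ is covered by $Cg(R/r)^2$ balls of radius $r$. By passing to the double cover, we may assume that $Z$ is orientable.

Suppose first that $r\ge3$. By comparing areas, the complement of the collars is covered by $Cg$ balls of radius 2. A ball of radius $R$ meets a collar only where the coordinate $x$ is within $R$ of an end, or of the coordinate of the center of the ball. That part of the collar is covered by $CR/r$ balls of radius $r$. So $CgR/r$ balls suffice.

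For $r\le R\le3$, the hyperbolic plane gives the bound $C(R/r)^2$. Combining the two cases proves the claim. Consequently,
$$\text{an }r\text{-separated subset of }B(z,\lambda r)\text{ has at most }Cg\lambda^2\text{ points}. \tag{13}$$

**Discs.** Give each packing disc a scale equal to twice its radius. A disc of scale at least $r$ that meets $B(z,\lambda r)$ contains a disc of radius $r/2$ centered in $B(z,2\lambda r)$. These centers are $r$-separated. By (13), there are at most $Cg\lambda^2$ such discs.

**Arcs.** Fix a vortex. Let $D$ be the packing disc of its central node, lifted to the hyperbolic plane, and let $R$ be its radius. Choose disjoint short arcs $J_1,\dots,J_m$ of $\partial D$ around the tangency points with the discs of $v_1,\dots,v_m$.

If a node occupies the bags $B_l,\dots,B_{l'}$, give it the arc from the beginning of $J_l$ to the end of $J_{l'}$. The scale of this arc is its length. Adjacent nodes of the vortex have intersecting arcs, and each point of $\partial D$ lies in at most $k$ arcs.

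Points of $\partial D$ at angle $\theta\le\pi$ have arc distance $\theta\sinh R$. By concavity of $\operatorname{arcsinh}$, their hyperbolic distance is
$$2\operatorname{arcsinh}\big(\sinh R\,\sin(\theta/2)\big)\ge2R\sin(\theta/2)\ge2R\theta/\pi.$$
So arc distance is at most $\vartheta=\pi\sinh R/(2R)$ times hyperbolic distance. Comparing the areas of $D$ and $Z$ gives $\cosh R\le g+1$, and hence $1\le\vartheta\le Cg$.

Suppose that $N\ge1$ arcs of length at least $r$ have images meeting $B(z,\lambda r)$. On each, mark a point that maps into this ball. An arc of length at least $r$ that comes within arc distance $r$ of a point $x$ contains $x$ or one of its two shifts by $r$ along the circle. Greedy selection therefore gives at least $N/(3k)$ marked points with mutual arc distances at least $r$.

At these points, take discs of radius $r/(4\vartheta)\le R$ internally tangent to $D$. Their interiors are disjoint, and they remain disjoint in $Z$. Their centers are thus $r/(2\vartheta)$-separated and lie in $B(z,2\lambda r)$. By (13), $N\le Ckg^3\lambda^2$.

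**The layout.** For a non-apex node $i$, let $X_i$ be the union of its disc and the image of its arc, whichever exist. Let $s_i$ be the sum of their scales. If both pieces exist, they intersect, so $\operatorname{diam}X_i\le s_i$.

If $s_i\ge r$ and $X_i$ meets $B(z,\lambda r)$, then a piece of scale at least $r/2$ meets $B(z,2\lambda r)$. Summing over the discs and the at most $k$ vortices gives at most $Ck^2g^3\lambda^2$ such nodes.

For each of the at most $k$ apex nodes, take $X_i=Z$ and $s_i=\operatorname{diam}Z$. All three conditions now hold with $\rho=Ck^5$. ∎

### D.3 Tree decompositions

**Lemma D.2.** If all torsos of a tree decomposition of $G$ have $(\rho,2)$-layouts, then $G$ has a $(C\rho^2,2)$-layout.

*Proof.* **Step 1: common points for cliques.** Take a finite layout of a torso, with the notation of Supplement B. By (4), its cliques have at most $\rho$ nodes. For each link $ij$ with $i<j$, add $p_j$ to $X_i$. Then triple all scales. The sets of any clique now contain the point $p_j$ of its last node.

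Consider a node $i$ counted in (L-3) for the new layout. Its old scale is at least $r/3$. Either its old set meets $B(z,\lambda r+r/3)$, or $i\in N_1(j)$ for some $j$ with old scale at least $r/3$ and $p_j\in B(z,\lambda r)$. These cases contribute at most $16\rho\lambda^2$ and $9\rho^2\lambda^2$ nodes. So we have a $(\rho',2)$-layout with $\rho'=25\rho^2$.

**Step 2: gluing.** We may assume that all bags are nonempty. Root the tree, and number the bags $V_1,V_2,\dots$ so that parents precede their children. Let $(Z_a,d_a,X_i^a,s_i^a)$ be the layout of the $a$-th torso from Step 1. After rescaling, all nonzero distances and all scales lie in $[\nu,1]$ for some $\nu>0$.

Let $A_a$ be the intersection of $V_a$ with its parent bag, with $A_1=\emptyset$. For $a>1$, choose a point $z_a$ in the space of the parent that is common to the sets of all nodes in $A_a$.

Let $Z$ be the disjoint union of the $Z_a$. Put $N=|Z|+n$, and fix $0<\eta<\nu/(4N^2)$. Introduce the following segments.

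- Join any two points of $Z_a$ by a segment of *level* $2a$, whose length is $\eta^{2a}$ times their distance.
- For $a>1$, join $z_a$ to one point of $Z_a$ by a segment of level $2a-1$ and length $\eta^{2a-1}$.

Give $Z$ the path metric. Each rescaled $Z_a$ embeds isometrically. The nearest point map $\mathrm{pr}_a:Z\to Z_a$ is 1-Lipschitz, since the segments of odd level are bridges.

Let $a(i)$ be the index of the top bag containing $i$, and put
$$X_i=\bigcup_{a:\ i\in V_a}X_i^a,\qquad s_i=2\eta^{2a(i)}s_i^{a(i)}.$$
Every point of $X_i$ is within $N\eta^{2a(i)+1}$ of $X_i^{a(i)}$. Hence $\operatorname{diam}X_i\le s_i$. Condition (L-1) holds because every link lies in a bag.

**Step 3: localization.** Conditions (L-2) and (L-3) are trivial for $\lambda\ge N$, so let $\lambda<N$. Let $l$ be the least integer with $\nu\eta^l\le\lambda r$. Segments of level below $l$ are longer than $\lambda r$. Thus $B(z,\lambda r)$ lies in one component $U$ of the graph on $Z$ formed by the segments of level at least $l$.

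Since $r>\nu\eta^l/N$, every simple path using only levels above $l$ has length less than $r/4$. Also, $s_i<r$ whenever $2a(i)>l$.

Let $a$ be the least index for which $Z_a$ meets $U$. Any other such index $a'$ is a descendant of $a$ whose segment of level $2a'-1$ lies in $U$. In particular, $2a'>l$.

**Step 4: counting.** For (L-2), suppose first that $l$ is even and $U$ contains a segment of level $l$. Then $l=2a$, and every point of $U$ is within $r/4$ of its projection to $Z_a$. An $r$-separated subset of the ball therefore projects injectively to an $r/2$-separated subset of $B(\mathrm{pr}_a(z),\lambda r)$. It has at most $4\rho'\lambda^2$ points.

Otherwise, $U$ contains at most one segment of level $l$. An $r$-separated subset of $U$ then has at most two points.

For (L-3), let $s_i\ge r$, and let $x\in X_i^{a'}$ lie in the ball. Since $2a(i)\le l$, the index $a(i)$ is $a$ or an ancestor of $a$. So $i$ belongs to all bags on the path from $a$ to $a'$, and $\mathrm{pr}_a(x)\in X_i^a$.

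Either $i\in A_a$, or $a(i)=a$. In the second case, $X_i^a$ has rescaled scale at least $r/2$ and meets $B(\mathrm{pr}_a(z),\lambda r)$. The number of such nodes is at most $\rho+4\rho'\lambda^2$. ∎

### D.4 Proofs of Theorem 5.1 and Corollary 5.1

By Theorem D.1 and Lemmas D.1 and D.2, a graph with no $K_t$ minor has a $(t^C,2)$-layout. Theorem 4.1 and (2) give the upper bounds of Theorem 5.1.

The graph $K_{t-2,t-2}$ has treewidth $t-2$, so it has no $K_t$ minor. By part 2 of Theorem 4.2, it has $K_{\rm SIPS}\ge t-4$. This proves Theorem 5.1. ∎

For the corollary, we use the following theorem of Kotlov, Lovász and Vempala (1997). For $G\ne K_2$, the number $n-1-\mu(\overline G)$ is the least rank of a positive semidefinite matrix $\Gamma$ with these two properties:

- $\Gamma_{ij}=1$ on links and $\Gamma_{ij}<1$ on non-links.
- The only symmetric matrix $Y$ supported on the links with $\Gamma Y=0$ is $Y=0$.

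The corollary is trivial for $K_2$. For any other $G$, put $t=\mu(G)+2$. Since $\mu$ is minor-monotone and $\mu(K_t)=t-1$, the graph $G$ has no $K_t$ minor.

Apply (12) with all $a_{ij}=0$, and then apply (2). The Gram matrix $\Gamma$ of the resulting vectors $v_i$ has rank at most $t^C$ and has the first property.

Suppose that $\Gamma Y=0$ for a nonzero $Y$ as in the second property. Then $\sum_iY_{ij}v_i=0$ for every $j$. Take the largest $j$ whose column is nonzero. By symmetry, this column is supported on the earlier neighbors of $j$. Each $v_i$ contains a positive multiple of $\zeta_i$ as a block, so the vectors of these neighbors are linearly independent by Lemma B.4. This is a contradiction.

Hence $n-1-\mu(\overline G)\le t^C$, and enlarging $C$ proves Corollary 5.1. ∎
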